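# When Does Follow-the-Leader Keep Its Fast Rate? Regret Bounds for Mixing Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $K$ experts with $\varphi$-mixing losses and sub-optimality gap $\Delta$, Ballarin, Grigoryeva and Li bound the expected regret of Follow-the-Leader (FTL) by $\mathcal O(\log K/\Delta^2)$. For jointly stationary losses, we prove the bound $\mathcal O(\kappa\log K/\Delta)$, where $\kappa$ is an explicit index built from the long-run variances of pairwise loss differences. The index never exceeds $1/\Delta$, and it is bounded when these variances are bounded away from zero. FTL then attains the optimal rate of the i.i.d. setting. With two experts it attains this rate without any variance condition. A logarithmic mixing rate suffices, and ties are allowed. We also show that $\kappa$ cannot be removed: for every $K\ge3$, FTL can incur regret of order $\log K/\Delta^2$ on 1-dependent losses. In contrast, decreasing Hedge has regret $\mathcal O(\log K/\Delta)$ with no condition on the variances.

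## 1 Introduction

A forecaster who has several models available rarely knows beforehand which will predict best. Forecast combination addresses this by weighting the models, or *experts*, according to their past losses (Bates and Granger, 1969; Timmermann, 2006). A weighting scheme is judged by its regret against the best expert in hindsight (Cesa-Bianchi and Lugosi, 2006).

With i.i.d. loss vectors, both Follow-the-Leader (Degenne and Perchet, 2016) and decreasing Hedge (Mourtada and Gaïffas, 2019) have regret $\mathcal O(\log K/\Delta)$, and the latter work shows that this order is optimal. Time series losses, however, are serially dependent. Ballarin, Grigoryeva and Li (2025), henceforth BGL, treat $\varphi$-mixing losses with $\sum_n\sqrt{\varphi_n}<\infty$. Their Theorem 3.1 gives $\mathcal O(\log K/\Delta^2)$ for FTL in the absence of ties, and their Theorem 3.2 gives $\mathcal O(\log K/\Delta+1/\Delta^2)$ for decreasing Hedge. Their Remark 3.1 raises the possibility of a $1/\Delta$ rate for FTL under dependence.

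In this paper we obtain that rate and show how it can fail. Our main result, Theorem 3.1, replaces one factor $1/\Delta$ by an index $\kappa\le1/\Delta$. The index is large only if the loss difference of two near-optimal experts has a long-run variance that is small relative to its squared range. Two such experts can trade the lead repeatedly without either pulling away. Theorem 3.2 shows that FTL does pay for this, and Theorem 3.3 shows that decreasing Hedge does not. All upper bounds hold under the weaker condition $\sum_l\sqrt{\varphi_{2^l}}<\infty$.

Online learning with mixing data is commonly analyzed through the stability of the algorithm (Agarwal and Duchi, 2013), which FTL lacks. BGL instead use the leader-change bound of de Rooij et al. (2014) and allow one change in every round in which the best expert is not leading. We take a different route and compare FTL updated every $m$ rounds with FTL updated every $2m$ rounds. A pathwise identity shows that each doubling costs a factor $1+\varepsilon$, where $\varepsilon$ measures how predictable a block of losses is relative to its fluctuations. These factors have a bounded product. The probabilistic estimates adapt classical ideas: the variance doubling of Ibragimov (1975), the maximal inequalities of Peligrad (1985), and the summation of conditional means over scales in Maxwell and Woodroofe (2000) and Peligrad and Utev (2005).

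Section 2 gives the setting and assumptions, Section 3 states the results, and Section 4 concludes. Appendix A contains the estimates for mixing sequences, and Appendix B proves the theorems.

**Notation.** We write $[n]:=\{1,\dots,n\}$ and $x^\pm:=\max\{\pm x,0\}$. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

## 2 Preliminaries

### 2.1 Prediction with Experts

There are $K\ge2$ experts. Expert $k$ has losses $\{\ell^{(k)}_t\}_{t\in\mathbb Z}$ and cumulative loss $L^{(k)}_t:=\sum_{s=1}^t\ell^{(k)}_s$. In round $t\ge1$ the forecaster chooses a probability vector $\boldsymbol\omega_t$ on the basis of rounds $1,\dots,t-1$. The regret is
$$\overline R_T:=\sum_{t=1}^T\boldsymbol\omega_t^\top\boldsymbol\ell_t-\min_{k}L^{(k)}_T .$$
FTL uses weights supported on $\arg\min_kL^{(k)}_{t-1}$. Any rule for splitting the weight among tied leaders is allowed, including the uniform one. Decreasing Hedge uses $\omega^{(k)}_t\propto\exp(-\eta_tL^{(k)}_{t-1})$ with $\eta_t=2\sqrt{\log K/t}$.

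### 2.2 Dependence Conditions

For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let $\varphi(\mathcal A,\mathcal B)$ be the supremum of $|\mathbb P(B\mid A)-\mathbb P(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$ with $\mathbb P(A)>0$. Let $\mathcal F_t:=\sigma(\boldsymbol\ell_s:s\le t)$.

**Assumption 1** (Bounded losses and gap). Losses lie in $[0,1]$. The means $\mu_k:=\mathbb E[\ell^{(k)}_t]$ do not depend on $t$ and have a unique minimizer $k^\star$.

We set $\Delta_k:=\mu_k-\mu_{k^\star}$, $\Delta:=\min_{k\ne k^\star}\Delta_k$ and $\Delta_{\max}:=\max_k\Delta_k$.

**Assumption 2** (Logarithmic mixing). We have $\sum_{l\ge0}\sqrt{\varphi_{2^l}}<\infty$ in one of the following settings.

**(i)** Each sequence $\{\ell^{(k)}_t\}_t$ is strictly stationary, and
$$\varphi_n:=\max_k\varphi\big(\sigma(\ell^{(k)}_s:s\le0),\,\sigma(\ell^{(k)}_s:s\ge n)\big).$$

**(ii)** The vector sequence $\{\boldsymbol\ell_t\}_t$ is strictly stationary, and
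$$\varphi_n:=\max_{j,k}\varphi\big(\mathcal F_0,\,\sigma(\ell^{(j)}_s,\ell^{(k)}_s:s\ge n)\big).$$

Part (ii) implies part (i). Part (i) is weaker than the dependence conditions of BGL's Theorem 3.1, and part (ii) is weaker than those of their Theorem 3.2. For example, $\varphi_n=\mathcal O((\log n)^{-3})$ is allowed.

Dependence enters the bounds through the *mixing time*
$$\tau:=\min\Big\{g\in\mathbb N,\ g\ge1:\ \sum_{l\ge0}\sqrt{\varphi_{2^lg}}\le\delta_\star\Big\},$$
where $\delta_\star\in(0,1/4]$ is a universal constant fixed in Lemma A.2. Assumption 2 makes $\tau$ finite. For $m$-dependent losses, $\tau\le m+1$.

## 3 Regret Guarantees under Dependence

The *long-run variance* of a stationary sequence $\{X_t\}$ is $\lim_n\operatorname{Var}(X_1+\dots+X_n)/n$. Let $\sigma_{\max}^2$ be the largest long-run variance among the sequences $\{\ell^{(k)}_t\}_t$. Under Assumption 2(ii), let $\sigma^2_{jk}$ be the long-run variance of $\{\ell^{(j)}_t-\ell^{(k)}_t\}_t$, and put
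$$b_{jk}:=\|\ell^{(j)}_t-\ell^{(k)}_t\|_\infty\le1,\qquad v:=\max_k\sigma^2_{kk^\star}.$$
Appendix A shows that these long-run variances exist and are at most $C\tau$. With the convention $0/0=0$, define the *degeneracy index*
$$\kappa:=\max\left\{1,\ \max_{j\ne k}\frac{\tau\,b_{jk}^2}{\sigma^2_{jk}+\tau\,b_{jk}(\Delta_j+\Delta_k)}\right\}.\tag{1}$$
Since $\Delta_j+\Delta_k\ge\Delta$ for $j\ne k$, we always have $\kappa\le1/\Delta$.

### 3.1 Bounds for Follow-the-Leader

**Theorem 3.1.** *Let Assumption 1 hold. The following bounds hold for every $T\ge1$ and every tie-breaking rule.*

***(i)** If Assumption 2(i) holds, then*
$$\mathbb E[\overline R_{\mathrm{FTL},T}]\le C\,\frac{(\sigma^2_{\max}+\tau\Delta)\log K}{\Delta^2}.$$

***(ii)** If Assumption 2(ii) holds, then*
$$\mathbb E[\overline R_{\mathrm{FTL},T}]\le C\kappa\left(\frac v\Delta+\tau\log\frac{e\Delta_{\max}}{\Delta}\right)\log K\le C\,\frac{\kappa\,\tau\log K}{\Delta}.$$

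Part (ii) is the main result. It gives the i.i.d. rate in two general situations.

**Corollary 3.1.** *Let Assumptions 1 and 2(ii) hold.*

***(i)** If $\sigma^2_{jk}\ge\lambda b_{jk}^2$ for some $\lambda>0$ and all $j\ne k$, then*
$$\mathbb E[\overline R_{\mathrm{FTL},T}]\le C\Big(1+\frac\tau\lambda\Big)\frac{\tau\log K}\Delta .$$

***(ii)** If $K=2$, then $\mathbb E[\overline R_{\mathrm{FTL},T}]\le C\tau/\Delta$.*

**Remark 3.1.** Under the hypotheses of BGL, Theorem 3.1(i) already recovers both of their FTL bounds up to a universal factor, without excluding ties. Those bounds have orders $\theta\log K/\Delta^2$ and $\rho^2(v_{\max}+\Delta)\log K/\Delta^2$. Here $v_{\max}$ is the largest marginal variance, $\theta=1+4\max_k\sum_n\varphi^{(k)}_n$ and $\rho=1+\max_k\sum_n(\varphi_n^{(k)})^{1/2}$, with $\varphi^{(k)}_n$ the coefficients of expert $k$. Monotonicity gives $\varphi_n\le\theta/n$ and $\sqrt{\varphi_n}\le\rho/n$, so $\tau\le C\min\{\theta,\rho\}$. The covariance inequality of Ibragimov (1962) gives $\sigma^2_{\max}\le4\rho v_{\max}$. Hence
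$$\sigma^2_{\max}+\tau\Delta\le C\min\{\theta,\ \rho(v_{\max}+\Delta)\}.$$

**Remark 3.2.** In the AR(1) simulation design of BGL, the experts are independent, with variance $a^2$ and persistence $q\in[0,1/2)$. Then $\sigma_{jk}^2=2a^2(1+q)/(1-q)$, and their mixing estimates for pairs bound $\tau$ in terms of $q$. Corollary 3.1(i) gives regret $\mathcal O(\log K/\Delta)$, with a constant that depends only on $a$ and $q$.

**Remark 3.3.** In $h$-step-ahead forecasting, FTL must use the leader after round $(t-h)^+$ in round $t$. Both bounds of Theorem 3.1 then hold after multiplication by $h$; see the end of Appendix B.2.

### 3.2 Lower Bounds for Follow-the-Leader

**Theorem 3.2.** *There is a universal $\Delta_0>0$ with the following property. Let $0<\Delta\le\Delta_0$. In each case below there are stationary 1-dependent loss vectors in $[0,1]^K$ with gap $\Delta$ for which the stated bound holds, for all $T\ge\log K/\Delta^2$ and every tie-breaking rule.*

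***(i)** If $K\ge3$, the losses can be chosen so that the leader is almost surely unique after each round and*
$$\mathbb E[\overline R_{\mathrm{FTL},T}]\ge c\,\frac{\log K}{\Delta^2}.$$

***(ii)** If $\nu$ is an integer with $1\le\nu\le1/\Delta$, and $K>4^\nu$, the losses can be chosen so that $\kappa\le C\nu$ and*
$$\mathbb E[\overline R_{\mathrm{FTL},T}]\ge c\,\frac{\nu\log K}{\Delta}.$$

By part (i), no assumption on the decay of $\varphi_n$ at large lags can by itself improve the order $\log K/\Delta^2$. In particular, Corollary 3.1(ii) fails for three experts. By part (ii), no function of smaller order can replace $\kappa$ in Theorem 3.1(ii).

### 3.3 Bounds for Hedge

**Theorem 3.3.** *Let Assumptions 1 and 2(i) hold. For every $T\ge1$, decreasing Hedge satisfies*
$$\mathbb E[\overline R_{\mathrm{HDG},T}]\le C\sqrt{1+\sigma^2_{\max}+\tau\Delta}\;\frac{\log K}{\Delta}\le C\,\frac{\sqrt\tau\,\log K}{\Delta}.$$

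This bound has no counterpart of the $\Delta^{-2}$ term in BGL's Theorem 3.2(ii), and it does not require joint mixing. On the losses of Theorem 3.2(i), the regret of FTL therefore exceeds that of decreasing Hedge by a factor of order at least $1/\Delta$.

**Remark 3.4.** The proof uses the warm-up split of Mourtada and Gaïffas (2019). Their pathwise bound for loss sequences with a gap contains an additional term $\log(1/\Delta)/\Delta$. We avoid it by using a potential function after the warm-up.

## 4 Conclusion

Under a logarithmic mixing rate, FTL keeps its $\log K/\Delta$ regret when the pairwise loss differences are nondegenerate, and always when $K=2$. In general it loses a factor of at most $\kappa$, and this factor cannot be improved. Decreasing Hedge keeps the rate in all cases.

Three limitations remain. The universal constants are not computed, so the explicit bounds of BGL may be numerically smaller for moderate $\Delta$. We do not claim that the dependence on $\tau$ is optimal. Finally, for intermediate values of $\kappa$, our lower bound needs a number of experts exponential in $\kappa$, so smaller ensembles may admit better bounds.

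# Appendix

## A Technical Results

In this appendix, $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary and centered, with $|X_t|\le b$ for some $b>0$. It is adapted to a filtration $\{\mathcal G_t\}$ such that $\varphi(\mathcal G_t,\sigma(X_s:s\ge t+n))\le\varphi_n$ for all $t$ and $n$, with $\varphi_n$ and $\tau$ as in Section 2.2. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal G_t$, and define
$$S_{t,n}:=\sum_{i=1}^nX_{t+i},\qquad S^*_{t,n}:=\max_{m\le n}|S_{t,m}|,\qquad\beta:=\tau b,\qquad\delta_l:=\sqrt{\varphi_{2^l\tau}},$$
$$u(n):=\|S_{0,n}\|_2,\qquad s(n):=\beta+\max_{m\le n}u(m).$$

We use two standard facts; see Bradley (2005) for background.

- If a real random variable is a function of $\{X_s\}_{s\ge t+n}$, its conditional law given $\mathcal G_t$ is almost surely within total variation distance $\varphi_n$ of its law.
- The maximal correlation coefficients satisfy $\varrho_n\le2\sqrt{\varphi_n}$ (Ibragimov, 1962). A square-integrable stationary sequence with $\sum_l\varrho_{2^l}<\infty$ has a continuous spectral density (Ibragimov, 1975). Hence $\sigma^2:=\lim_nu(n)^2/n$ exists and is finite.

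**Lemma A.1.** *There are universal constants $C$ and $C_0$, independent of $\delta_\star\le1/4$, such that almost surely*
$$\mathbb E_t\exp\big(S^*_{t,n}/(Cs(n))\big)\le2,\tag{2}$$
*and, for $f(x)\in\{x,x^+,x^-\}$, $g\ge1$ and $m\le n$,*
$$|\mathbb E_tf(S_{t+g,m})-\mathbb Ef(S_{t+g,m})|\le C_0\sqrt{\varphi_g}\,s(n).\tag{3}$$

**Proof.** Let $r:=4s(n)$ and $m\le n$. The first $\min\{m,\tau\}$ terms of $S_{t,m}$ contribute at most $\beta$. Chebyshev's inequality for the remaining terms, together with $\varphi_\tau\le1/16$, gives $\mathbb P_t(|S_{t,m}|>r)\le1/8$ for every $t$.

Condition on the first $m\le n$ with $|S_{t,m}|>2r$. With conditional probability at least $7/8$ we have $|S_{t+m,n-m}|\le r$, and then $|S_{t,n}|>r$. Thus $\mathbb P_t(S^*_{t,n}>2r)\le1/7$.

Steps have size at most $r$. After first exceeding $3jr$ in absolute value, the sum must therefore move by more than $2r$ to exceed $3(j+1)r$. By induction, $\mathbb P_t(S^*_{t,n}>3jr)\le7^{-j}$, which gives (2).

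For (3), let $P$ and $P'$ be the law of $f(S_{t+g,m})$ and its conditional law given $\mathcal G_t$. By (2) and the tower property, both have second moment at most $Cs(n)^2$. By the Cauchy–Schwarz inequality,
$$\int|y|\,d|P-P'|\le\Big(\int y^2\,d(P+P')\Big)^{1/2}(2\varphi_g)^{1/2}\le C_0\sqrt{\varphi_g}\,s(n).\qquad\square$$

**Lemma A.2.** *If $\delta_\star$ is a small enough universal constant, then for all $t$, all $n\ge1$ and all $x>0$:*

***(i)** $\sigma^2\le C\tau b^2$;*

***(ii)** $|\mathbb E_tS_{t,n}|\le C\beta+C\sigma\sum_{l:\,2^l\tau<n}\delta_l\sqrt{2^l\tau}$ almost surely;*

***(iii)** $\mathbb E_tS^\pm_{t,n}\ge c\,\sigma\sqrt n-C\beta$ almost surely;*

***(iv)** $\mathbb P(S^*_{0,n}\ge nx)\le2\exp\big(-c\,nx^2/(\sigma^2+\beta x)\big)$.*

**Proof. Parts (i) and (ii).** Let $a(n):=\sup_t\|\mathbb E_tS_{t,n}\|_\infty$. Split $[n]$ into its first $\tau$ indices and its intersections with the blocks $(2^l\tau,2^{l+1}\tau]$. Applying (3) to each block gives
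$$a(n)\le\beta+C_0\sum_{l:\,2^l\tau<n}\delta_l\,s(2^l\tau).\tag{4}$$
Also $|u(2n)^2-2u(n)^2|=2|\mathbb E[S_{0,n}\mathbb E_nS_{n,n}]|\le2u(n)a(n)$, so $|u(2n)/\sqrt2-u(n)|\le a(n)$. Since $2^{-j/2}u(2^jn)\to\sigma\sqrt n$, telescoping gives
$$|u(n)-\sigma\sqrt n|\le\sum_{j\ge0}2^{-j/2}a(2^jn).$$

Fix $\sigma'>\sigma$ and let $M:=\sup_ns(n)/(\sigma'\sqrt n+\beta)$, which is finite. Insert (4) into the last display and exchange the sums, using
$$\sum_{j\ge0:\ 2^jn>2^l\tau}2^{-j/2}\le4\min\Big\{1,\sqrt{n/(2^l\tau)}\Big\}.$$
The result is
$$|u(n)-\sigma\sqrt n|\le4\beta+4C_0\delta_\star M(\sigma'\sqrt n+\beta).$$
Hence $M\le5+4C_0\delta_\star M$. We require $4C_0\delta_\star\le1/20$, so that $M\le6$. Letting $\sigma'\downarrow\sigma$, we obtain
$$s(n)\le6(\sigma\sqrt n+\beta),\qquad u(n)\ge\tfrac12\sigma\sqrt n-5\beta.\tag{5}$$
Since $u(\tau)\le\beta$, the second inequality gives $\sigma\sqrt\tau\le12\beta$, which is (i). The first inequality and (4) give (ii).

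**Part (iii).** We may assume $\sigma\sqrt n\ge20\beta$, since otherwise the right-hand side is negative for $c\le1$ and $C\ge20$. Then $n>\tau$. By (5) and (2), $u(n)\ge\sigma\sqrt n/4$ and $\|S_{t,n}\|_4\le C\sigma\sqrt n$. Hölder's inequality gives
$$\mathbb ES^\pm_{t,n}=\tfrac12\mathbb E|S_{t,n}|\ge\frac{u(n)^3}{2\|S_{t,n}\|_4^2}\ge c_1\sigma\sqrt n,$$
with $c_1$ independent of $\delta_\star$. Remove the first $\tau$ terms, apply (3) with $g=\tau$, and restore these terms. This gives
$$\mathbb E_tS^\pm_{t,n}\ge c_1\sigma\sqrt n-2\beta-6C_0\delta_\star(\sigma\sqrt n+\beta).$$
We now fix $\delta_\star$ so that also $6C_0\delta_\star\le c_1/2$, and (iii) follows.

**Part (iv).** We may assume $x\le b$. Let $m:=\lceil A(\sigma^2+\beta x)/x^2\rceil$, so that $\sigma\sqrt m\le mx/\sqrt A$ and $\beta\le mx/A$. For a large universal $A$, (2) and (5) give $\mathbb E_t\exp(2S^*_{t,m}/(mx))\le2$. Cover $[n]$ by $\lceil n/m\rceil$ blocks of length $m$ and condition successively. Markov's inequality gives
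$$\mathbb P(S^*_{0,n}\ge nx)\le2^{n/m+1}e^{-2n/m}\le2e^{-n/m}.$$
Finally, $m\le(A+1)(\sigma^2+\beta x)/x^2$ because $\beta x\ge x^2$. $\square$

We also use the following bound, obtained by comparison with an integral. For $M\ge1$ and $\alpha>0$,
$$\sum_{t\ge1}\min\{1,Me^{-\alpha t}\}\le\frac{1+\log M}{\alpha}.\tag{6}$$

## B Proofs

### B.1 Concentration Results

Let $I_t$ be a leader after $t$ rounds, drawn from the FTL weights $\boldsymbol\omega_{t+1}$ by means of auxiliary uniform variables that are independent of the losses. Playing $I_{t-1}$ in round $t$ has the same expected regret as FTL. We condition on the auxiliary variables throughout. Thus $I_t\in\arg\min_kL^{(k)}_t$ is $\mathcal F_t$-measurable, and the law of the losses is unchanged.

**Lemma B.1.** *Let Assumptions 1 and 2(i) hold. Let $N$ be the supremum of the times $t\ge1$ at which $L^{(k)}_t-L^{(k^\star)}_t\le t\Delta/2$ for some $k\ne k^\star$, with $\sup\emptyset=0$. Then*
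$$\mathbb E[N]\le C(\sigma^2_{\max}+\tau\Delta)\log K/\Delta^2 .$$

**Proof.** At such a time $t$, some expert $k$ has $|L^{(k)}_t-t\mu_k|\ge t\Delta/4$. For $t\in[2^in,2^{i+1}n]$, apply Lemma A.2(iv) with length $2^{i+1}n$ and $x=\Delta/8$ to each centered loss sequence in its own filtration. With $\alpha:=c\Delta^2/(\sigma_{\max}^2+\tau\Delta)$, this gives
$$\mathbb P(N\ge n)\le\min\Big\{1,\ 2K\sum_{i\ge0}e^{-\alpha2^in}\Big\}\le\min\{1,4Ke^{-\alpha n}\}.$$
Summing over $n$ with (6) completes the proof. $\square$

Under Assumption 2(ii), put
$$H:=\Big(\frac v\Delta+\tau\log\frac{e\Delta_{\max}}\Delta\Big)\log K .$$
The next lemma follows the integration over gap levels that BGL use for i.i.d. losses.

**Lemma B.2.** *Let Assumptions 1 and 2(ii) hold. There are nonincreasing functions $p$ and $q$ with $\mathbb E[\Delta_{I_t}]\le p(t)$ and $\mathbb P(I_t\ne k^\star)\le q(t)$ for $t\ge1$, such that $tq(t)\to0$ and*
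$$G:=\sum_{t\ge1}p(t)\le CH,\qquad Q:=\sum_{t\ge1}q(t)\le C\,\frac{(v+\tau\Delta)\log K}{\Delta^2}.$$

**Proof.** The function $\psi(x):=x^2/(v+\tau x)$ is increasing. If $I_t=k$, then $L^{(k)}_t\le L^{(k^\star)}_t$. For $k\ne k^\star$, Lemma A.2(iv) applied to the centered loss difference therefore gives $\mathbb P(I_t=k)\le2e^{-ct\psi(\Delta_k)}$. Hence, for $x\ge0$,
$$\mathbb P(\Delta_{I_t}>x)\le q(t,x):=\min\big\{1,\,2Ke^{-ct\psi(\max\{x,\Delta\})}\big\}.$$
Take $q(t):=q(t,0)$ and $p(t):=\int_0^{\Delta_{\max}}q(t,x)\,dx$. The claims follow from (6) and
$$\int_0^{\Delta_{\max}}\frac{dx}{\psi(\max\{x,\Delta\})}\le\frac{2v}\Delta+\tau\log\frac{e\Delta_{\max}}\Delta.\qquad\square$$

For experts $j$ and $k$, define
$$Z^{jk}_{t,m}:=\sum_{s=t+1}^{t+m}\big(\ell^{(k)}_s-\ell^{(j)}_s\big),\qquad\widetilde Z^{jk}_{t,m}:=Z^{jk}_{t,m}-m(\Delta_k-\Delta_j),$$
$$d_{jk}:=\Delta_j+\Delta_k,\qquad w_{jk}(m):=\sigma_{jk}\sqrt m+m\,d_{jk}.$$
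Note that $|Z^{jk}_{t,m}-\widetilde Z^{jk}_{t,m}|\le m\,d_{jk}$. From now on, $\mathbb E_t$ denotes conditioning on $\mathcal F_t$.

**Lemma B.3.** *Let Assumptions 1 and 2(ii) hold. There are an integer $m_0$ with $2\le m_0\le C\tau\kappa$, and numbers $\varepsilon_i\ge0$ with $\sum_{i\ge0}\varepsilon_i\le C$, such that for all $j,k,t$, all $i\ge0$ and $m=2^im_0$,*
$$\mathbb E_t\big(\widetilde Z^{jk}_{t,m}\big)^\pm+m\,d_{jk}\ge\max\{c\,w_{jk}(m),\,2\tau b_{jk}\},\tag{7}$$
$$\big|\mathbb E_t\widetilde Z^{jk}_{t,m}\big|\le\varepsilon_i\,w_{jk}(m).\tag{8}$$
*Both bounds hold almost surely, and hence also for $\mathcal F_t$-measurable indices $j$ and $k$.*

**Proof.** We drop the indices. Both claims are trivial if $b=0$, so let $b>0$. By (1),
$$(\tau b)^2\le\tau\kappa\,\sigma^2+\tau\kappa\,d\cdot\tau b,$$
and therefore $\tau b\le\sigma\sqrt{\tau\kappa}+\tau\kappa d$. Set $m_0:=\lceil A^2\tau\kappa\rceil$ with $A\ge2$. Then
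$$\tau b\le\sqrt{\tau\kappa/m}\;w(m)\le2^{-i/2}w(m)/A .$$

Apply Lemma A.2 to the centered loss difference, which is bounded by $2b$. By part (iii), the left-hand side of (7) is at least $c\,w(m)-C\tau b$. This gives (7) for a large universal $A$. Part (ii) gives (8) with
$$\varepsilon_i:=C\Big(2^{-i/2}+\sum_{l:\,2^l\tau<2^im_0}\delta_l\sqrt{\frac{2^l\tau}{2^im_0}}\Big).$$
Summing first over $i$ shows that $\sum_i\varepsilon_i\le C(1+\sum_l\delta_l)\le C$. $\square$

### B.2 FTL Regret Bounds

For $s<t$, let
$$D(s,t):=L^{(I_s)}_t-L^{(I_t)}_t\ge0$$
be the amount by which the leader at time $s$ trails at time $t$. Since $D(t-1,t)=\ell_t^{(I_{t-1})}+\min_kL^{(k)}_{t-1}-\min_kL^{(k)}_t$, telescoping gives the standard decomposition (see de Rooij et al., 2014)
$$\mathbb E[\overline R_{\mathrm{FTL},T}]=\sum_{t=1}^T\mathbb E\,D(t-1,t),\qquad D(t-1,t)\le\ell^{(I_{t-1})}_t-\ell^{(I_t)}_t.\tag{9}$$

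Now let $r=s-m$, $t=s+m$ and $Z:=Z^{I_rI_s}_{s,m}$. Thus $Z$ is the extra loss over $(s,t]$ caused by switching from $I_r$ to $I_s$. Expanding the definitions gives the identity on which the proof rests:
$$D(r,s)+D(s,t)=D(r,t)+Z.\tag{10}$$
The left-hand side is nonnegative, and so
$$Z^-\le D(r,t).\tag{11}$$
By Lemma B.3, the conditional mean of $Z$ is, up to drift terms, a small fraction of that of $Z^-$. Together with (11), this bounds the regret at one scale by the regret at the next.

**Proposition B.1.** *Let Assumptions 1 and 2(ii) hold. Fix an offset $t_0\in\{0,\dots,m_0-1\}$ and let $t_x:=t_0+xm_0$. Then*
$$\sum_{x\ge1}\mathbb E\,D(t_x,t_{x+1})\le CH .$$

**Proof.** Fix $n\ge1$. For $0\le i\le n$, let $\mathcal T_i$ consist of those $x\in[2^n]$ that are powers of two (including $1$) or multiples of $2^i$. With sums running over consecutive elements $x<y$ of $\mathcal T_i$, put
$$R_i:=\sum\mathbb E\,D(t_x,t_y),\qquad\Gamma_i:=\sum(t_y-t_x)\,\mathbb E[\Delta_{I_{t_x}}].$$
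We must bound $R_0$ as $n\to\infty$.

**Step 1: drift terms.** Let $x'$ be the predecessor of $x$ in $\mathcal T_i\cup\{0\}$. Then $y-x\le2(x-x')$. Since $p$ is nonincreasing,
$$(t_y-t_x)\,\mathbb E[\Delta_{I_{t_x}}]\le2\sum_{m_0x'<t\le m_0x}p(t).$$
Hence $\Gamma_i\le2G$ for every $i$.

**Step 2: one doubling.** Let $i<n$ and $m=2^im_0$. The set $\mathcal T_i\setminus\mathcal T_{i+1}$ consists of the odd multiples $x\ge3\cdot2^i$ of $2^i$ in $[2^n]$. Removing such a point merges two cells $(r,s]$ and $(s,t]$ of length $m$, where $s=t_x$. Different points involve different cells.

Write $\widetilde Z:=\widetilde Z^{I_rI_s}_{s,m}$ and $d:=\Delta_{I_r}+\Delta_{I_s}$. By (10), the merge subtracts $\mathbb EZ$ from the first sum. It subtracts $m\,\mathbb E[\Delta_{I_s}-\Delta_{I_r}]$ from the second. It therefore subtracts $\mathbb E\widetilde Z$ from their difference.

The indices $I_r$ and $I_s$ are $\mathcal F_s$-measurable. Using (8), (7) and (11) in turn, we get
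$$\mathbb E\widetilde Z\le C\varepsilon_i\,\mathbb E[\widetilde Z^-+md]\le C\varepsilon_i\,\mathbb E[D(r,t)+2md].$$
Summed over the removed points, the terms $m\,\mathbb Ed$ total at most $\Gamma_i\le2G$. Therefore
$$R_i-\Gamma_i\le R_{i+1}-\Gamma_{i+1}+C\varepsilon_i(R_{i+1}+4G).$$
Let $W_i:=R_i-\Gamma_i+6G$, so that $W_i\ge R_i+4G$. Then $W_i\le(1+C\varepsilon_i)W_{i+1}$. Since $\sum_i\varepsilon_i\le C$,
$$R_0\le W_0\le CW_n\le C(R_n+6G).\tag{12}$$

**Step 3: the coarsest grid.** Let $Y_t:=L^{(k^\star)}_t-\min_kL^{(k)}_t$. Then $Y_t\ge0$ and $\mathbb EY_t\le tq(t)\to0$. The cells of $\mathcal T_n$ are $(s,s+m]$ with $m=2^lm_0$ and $s=t_{2^l}\ge m$, for $0\le l<n$. On such a cell,
$$D(s,s+m)=Z^{k^\star I_s}_{s,m}+Y_{s+m}-Y_s,$$
and (8) gives
$$\mathbb E_sZ^{k^\star I_s}_{s,m}\le C\big(m\Delta_{I_s}+\sqrt{vm}\,\mathbf 1\{I_s\ne k^\star\}\big).$$
The terms in $Y$ telescope. Monotonicity of $q$ gives $q(s)\le\min\{1,Q/m\}$. Hence, as $n\to\infty$,
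$$R_n\le C\Gamma_n+C\sqrt v\sum_{l\ge0}\sqrt{2^lm_0}\,\min\Big\{1,\frac Q{2^lm_0}\Big\}+o(1)\le CG+C\sqrt{vQ}+o(1).$$
By Lemma B.2, $G\le CH$ and $\sqrt{vQ}\le C(v+\tau\Delta)\sqrt{\log K}/\Delta\le CH$. Substituting into (12) and letting $n\to\infty$ completes the proof. $\square$

**Proof of Theorem 3.1.**

**Case (i).** For $t>N$ the unique leader is $k^\star$, so $I_{t-1}\ne I_t$ in at most $N+1$ rounds. By (9), each of these rounds contributes at most $1$, and the others contribute $0$. Lemma B.1 gives the bound. The additive $1$ is absorbed because $\tau/\Delta\ge1$.

**Case (ii).** Fix $t\ge m_0$. Let $j=I_{t-1}$, $k=I_t$ and $Z=Z^{jk}_{t,m_0}$. By (9),
$$D(t,t+m_0)\ge L^{(k)}_{t+m_0}-L^{(j)}_{t+m_0}=Z-D(t-1,t)\ge Z-b_{jk}.$$
Since $D\ge0$, it follows that $D(t,t+m_0)\ge\widetilde Z^+-m_0d_{jk}-b_{jk}$. Taking $\mathbb E_t$ and using (7), we obtain
$$\tau\,b_{I_{t-1}I_t}\le\mathbb E_tD(t,t+m_0)+2m_0\big(\Delta_{I_{t-1}}+\Delta_{I_t}\big).$$

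Take expectations and sum over $t\ge m_0$. Apply Proposition B.1 to each of the $m_0$ residue classes, and Lemma B.2 to the last term. Each earlier round contributes at most $1$, so
$$\sum_{t\ge1}\mathbb E\,b_{I_{t-1}I_t}\le m_0+\frac{m_0}\tau(CH+4G)\le C\kappa H,\tag{13}$$
where we used $m_0\le C\tau\kappa$ and $H\ge\tau\log2$. By (9), this proves the first inequality. The second follows from $v\le C\tau$ and $\log(e/\Delta)\le1/\Delta$. $\square$

**Proof of Corollary 3.1.** In case (i), $\kappa\le1+\tau/\lambda$. In case (ii), $\Delta_{\max}=\Delta$ and $\sigma_{12}^2=v$. Hence $H=(v+\tau\Delta)\log 2/\Delta$, and $b_{12}\le1$ gives $\kappa\le\max\{1,\tau/(v+\tau\Delta)\}$. Thus $\kappa H\le\max\{v+\tau\Delta,\tau\}/\Delta\le C\tau/\Delta$. $\square$

For Remark 3.3, write $\ell_t^{(I_{(t-h)^+})}-\ell_t^{(I_{t-1})}$ as a telescoping sum over the intervening leader changes. Each change $I_{s-1}\ne I_s$ appears for at most $h-1$ values of $t$. It contributes at most $1$ in case (i) and at most $b_{I_{s-1}I_s}$ in case (ii). The claim follows from Lemma B.1 and (13).

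### B.3 FTL Lower Bounds

**Lemma B.4.** *Let $V^1,\dots,V^n$ be independent sums, each of $t\ge\log(2n)$ i.i.d. uniform variables on $[-1,1]$. Then $\mathbb P\big(\min_aV^a\le-c\sqrt{t\log(2n)}\big)\ge c$.*

**Proof.** By symmetry and the Paley–Zygmund inequality, a sum of $m$ such variables is at most $-c\sqrt m$ with probability at least a universal $p_0\in(0,1/e)$. Let $r:=\max\{1,\lfloor\log n/\log(1/p_0)\rfloor\}$, so that $c\log(2n)\le r\le t$. Split the $t$ terms into $r$ blocks of length at least $t/(2r)$. Then $\mathbb P(V^a\le-c\sqrt{rt})\ge p_0^r\ge p_0/n$. Independence over $a$ gives the claim. $\square$

**Lemma B.5.** *Among $n\ge2$ independent $\mathrm{Bin}(m,1/2)$ variables with $m\ge1$, the minimum is attained at least twice with probability at least $c\min\{1,\sqrt{\log n/m}\}$.*

**Proof.** Let $F$ be the distribution function, $u_0:=1/(2n)$ and $\mathcal Y:=\{y\in\mathbb Z:u_0/2\le F(y)<u_0\}$. We first bound $|\mathcal Y|$.

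Suppose that $\mathcal Y$ is nonempty and let $y:=\max\mathcal Y$. Hoeffding's inequality gives $m/2-y\le\sqrt{m\log(4n)/2}$. Since $F(\lfloor m/2\rfloor)\ge1/2$, the function $\log F$ rises by at least $\log n$ between $y$ and $\lfloor m/2\rfloor$. The binomial distribution function is log-concave on the integers, so each increment of $\log F$ to the left of $y$ is at least $c\sqrt{\log n/m}$. On $\mathcal Y$, $\log F$ varies by at most $\log 2$. Hence $|\mathcal Y|\le1+C\sqrt{m/\log n}$.

Generate the variables by applying the quantile function to independent uniforms on $(0,1)$. Consider the event that two of the uniforms lie in $(u_0/2,u_0)$ and all others exceed $u_0$. It has probability $\binom n2(u_0/2)^2(1-u_0)^{n-2}\ge c$. On that interval the quantile function takes at most $|\mathcal Y|+1$ values. Given the event, the two corresponding variables are i.i.d., so they coincide with probability at least $1/(|\mathcal Y|+1)$. They then both attain the minimum. $\square$

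**Proof of Theorem 3.2.** Both cases use the same construction. Fix an integer $n_0\le K/2$ with $\log(2n_0)\ge c\log K$, and a finite set $\mathcal X$ with $n_0|\mathcal X|\le K-1$. Take three independent families of random variables:

- $\zeta^a_t$ for $a\in[n_0]$, i.i.d. uniform on $[-1,1]$;
- $U^x_t$ for $x\in\mathcal X$, i.i.d. uniform on $(0,1)$;
- vectors $(\xi^x_t)_{x\in\mathcal X}\in\{-1,0,1\}^{\mathcal X}$, i.i.d. over $t$, such that one coordinate is identically zero and every difference $\xi^x_t-\xi^{x'}_t$ is symmetric.

The expert indexed by $(a,x)$ has loss
$$\ell^{(a,x)}_t:=\frac12+\frac1{12}\Big(\zeta^a_t+\xi^x_t+\frac{U^x_t-U^x_{t-1}}2\Big).$$
Expert $k^\star$ has constant loss $1/2-\Delta$, and any remaining experts have constant loss $1$. These loss vectors are stationary and 1-dependent, with gap $\Delta$.

Let $\Xi^x_t:=\sum_{s=1}^t\xi^x_s$ and $\mathcal J_t:=\arg\min_x\Xi^x_t$. Put $T_0:=\lfloor c_2\log K/\Delta^2\rfloor$. Choose first $c_2\le1/2$ and then $\Delta_0$ small enough. For $T_0/2\le t\le T_0$, Lemma B.4 then applies, its threshold is below $-13\Delta t$, and $\Delta t>1/2$. Thus
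$$E_t:=\Big\{\min_a\sum_{s=1}^t\zeta^a_s<-12\Delta t-\tfrac12\Big\}$$
has probability at least $c$.

Since $\min_x\Xi^x_t\le0$, on $E_t$ some expert $(a,x)$ is strictly ahead of $k^\star$. The leader therefore has the form $I_t=(a,x)$. Moreover $x\in\mathcal J_t$, because $\Xi_t$ is integer-valued and $|U^x_t-U^x_0|/2<1/2$.

Suppose also that $|\mathcal J_t|\ge2$, and that the two largest values of $U^y_0$ over $y\in\mathcal J_t$ differ by at most $1/2$. Given $\zeta$ and $\xi$, the latter event has probability $1-2^{-|\mathcal J_t|}\ge3/4$. Let $x'$ maximize $U_0^y$ over $y\in\mathcal J_t\setminus\{x\}$. Then $U^x_0-U^{x'}_0\le1/2$, and
$$12\,D(t,t+1)\ge12\big(L^{(a,x)}_{t+1}-L^{(a,x')}_{t+1}\big)\ge\xi^x_{t+1}-\xi^{x'}_{t+1}+\tfrac12\big(U^x_{t+1}-U^{x'}_{t+1}-\tfrac12\big).$$
Given all variables up to time $t$, with probability at least $\frac12\cdot\frac1{32}$ we have both $\xi^x_{t+1}\ge\xi^{x'}_{t+1}$ and $U^x_{t+1}-U^{x'}_{t+1}\ge3/4$. In that case $D(t,t+1)\ge1/96$. Since $E_t$ is independent of $\mathcal J_t$ and $T\ge T_0+1$, (9) gives
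$$\mathbb E[\overline R_{\mathrm{FTL},T}]\ge c\sum_{T_0/2\le t\le T_0}\mathbb P(|\mathcal J_t|\ge2).\tag{14}$$

**Case (i).** Take $\mathcal X=\{1,2\}$, $\xi\equiv0$ and $n_0=\lfloor(K-1)/2\rfloor$. Then $|\mathcal J_t|=2$ always, and (14) is at least $c\log K/\Delta^2$. The experts with loss $1$ never lead after any round. Among the others, every difference of cumulative losses has a continuous law, so the leader is almost surely unique.

**Case (ii).** Take $n_0=\lfloor\sqrt{K-1}\rfloor$, $n=\lfloor(K-1)^{1/(2\nu)}\rfloor\ge2$ and $\mathcal X=[n]^\nu$. Note that $\nu\log n\ge c\log K$. In each round draw a uniform coordinate $J_t\in[\nu]$ and independent fair bits $B_t^1,\dots,B^n_t$, and set
$$\xi^x_t:=B_t^{x_{J_t}}-B^1_t .$$

We first bound $\kappa$. The telescoping $U$ terms do not affect long-run variances. Experts with different indices $a$ have $\sigma_{jk}^2\ge c$, as does any pair formed by $k^\star$ and an expert $(a,x)$. Experts with different indices $x$ have $\sigma^2_{jk}\ge c/\nu$. Pairs involving an expert with loss $1$ have $\Delta_j+\Delta_k\ge1/2$. Since $\tau\le2$, we get $\kappa\le C\nu$.

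Now condition on $J_1,\dots,J_t$, and let $m_i$ count the occurrences of coordinate $i$. Up to a term common to all $x$, we have $\Xi^x_t=\sum_{i\le\nu}N_{i,x_i}$, where the $N_{i,y}\sim\mathrm{Bin}(m_i,1/2)$ are independent. Thus $|\mathcal J_t|\ge2$ as soon as $\min_yN_{i,y}$ is attained twice for some $i$.

At least $\nu/2$ coordinates have $m_i\le2t/\nu$. For $t\le T_0$, Lemma B.5 shows that each of them has a tie with probability at least $c\min\{1,\sqrt{\nu\log n/t}\}\ge c\Delta$. (A tie is certain if $m_i=0$.) By independence and $\nu\Delta\le1$, we obtain $\mathbb P(|\mathcal J_t|\ge2)\ge c\nu\Delta$. Hence (14) is at least $c\nu\log K/\Delta$. $\square$

### B.4 Hedge Regret Bounds

We use the bound of Chernov and Zhdanov (2010): for any losses in $[0,1]$ and $\eta_t=2\sqrt{\log K/t}$, decreasing Hedge satisfies $\overline R_{\mathrm{HDG},t}\le\sqrt{t\log K}$ for all $t\ge1$.

**Proof of Theorem 3.3.** Let $n:=1+\max\{N,\lceil8\log K/\Delta^2\rceil\}$, with $N$ as in Lemma B.1. We show that, on every path with $N<\infty$,
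$$\overline R_{\mathrm{HDG},T}\le C\sqrt{n\log K}+C/\Delta.\tag{15}$$
For $T\le n$ this is the bound just quoted, so let $T>n$. Put $\chi^{(k)}_t:=\ell^{(k)}_t-\ell^{(k^\star)}_t$ and $\Lambda^{(k)}_t:=L^{(k)}_t-L^{(k^\star)}_t$. Expert $k^\star$ leads from time $n$ onward, so
$$\overline R_{\mathrm{HDG},T}\le\sqrt{n\log K}+\sum_{t=n+1}^T\boldsymbol\omega_t^\top\boldsymbol\chi_t .$$

Let $y_t:=1/\eta_t$ and $f(y,\Lambda):=y\log\sum_ke^{-\Lambda^{(k)}/y}$. This function is nonnegative because $\Lambda^{(k^\star)}=0$. For $t>n$ we have $\eta_t\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then gives
$$\boldsymbol\omega_t^\top\boldsymbol\chi_t\le f(y_t,\Lambda_{t-1})-f(y_t,\Lambda_t)+\eta_t\big(1-\omega^{(k^\star)}_t\big).$$
Summing over $t$,
$$\sum_{t=n+1}^T\boldsymbol\omega_t^\top\boldsymbol\chi_t\le f(y_{n+1},\Lambda_n)+\sum_{t=n+1}^{T-1}\big[f(y_{t+1},\Lambda_t)-f(y_t,\Lambda_t)\big]+\sum_{t=n}^{T-1}\eta_{t+1}\big(1-\omega^{(k^\star)}_{t+1}\big).$$
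Since $\Lambda_n\ge0$, the first term is at most $y_{n+1}\log K\le\sqrt{n\log K}$.

Let $\gamma:=\Delta\sqrt{\log K/8}$. For $t\ge n$, $k\ne k^\star$ and $y\le y_{t+1}$, the inequality $\Lambda^{(k)}_t>t\Delta/2$ gives $\Lambda^{(k)}_t/y\ge2\gamma\sqrt t$. Hence $1-\omega^{(k^\star)}_{t+1}\le Ke^{-\gamma\sqrt t}$, and
$$\partial_yf(y,\Lambda_t)\le\sum_{k\ne k^\star}\big(1+\Lambda^{(k)}_t/y\big)e^{-\Lambda^{(k)}_t/y}\le2Ke^{-\gamma\sqrt t}.$$
Both $y_{t+1}-y_t$ and $\eta_{t+1}$ are at most $C\sqrt{\log K/t}$. The two remaining sums are therefore bounded by
$$CK\sqrt{\log K}\sum_{t\ge n}\frac{e^{-\gamma\sqrt t}}{\sqrt t}\le\frac{CK\sqrt{\log K}}{\gamma}\,e^{-\gamma\sqrt{n-1}}\le\frac C\Delta,$$
because $\gamma\sqrt{n-1}\ge\log K$. This proves (15).

By Lemma B.1, $\mathbb E[n]\le C(1+\sigma^2_{\max}+\tau\Delta)\log K/\Delta^2$. Taking expectations in (15) and applying Jensen's inequality gives the first bound of the theorem. The second follows from $\sigma^2_{\max}\le C\tau$. $\square$
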